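\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,comma]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\pr}{\textup{pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
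\newcommand{\bv}{\mathbf{v}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bbe}{\boldsymbol{\beta}}

\title{Gaussian universality on a hyperplane\\ for extremes of tame distributions in generic directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the behaviour of a random vector with unit exponential margins when a weighted mean of its components is large. We assume neither asymptotic dependence nor the existence of a limit. We assume only that, before its continuous margins are standardized, the vector is tame: it is specified by a finite formula in algebraic operations, exponentials, logarithms and restricted analytic functions, possibly with latent variables. For all weight vectors outside a lower-dimensional set, we prove that the projection onto the hyperplane perpendicular to $\one=(1,\ldots,1)$ converges after affine normalization, and that the limit has a universal form. The components whose scales diverge are Gaussian. The other components need no scaling and are the sum of three independent terms: a multiple of the exponential excess, a polynomial of degree at most two in the Gaussian components, and a residual. In particular, every principal component with unbounded variance is asymptotically normal. For two variables the exceptional set of weights is finite. Equal weights can be exceptional.
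\end{abstract}

\section{Introduction}

Consider a random vector $\Y$ in $\R^d$, $d\ge2$, whose marginal distribution functions $F_j$ are continuous, and standardize it to $\text{Exp}(1)$ margins by $X_j=-\log\{1-F_j(Y_j)\}$. Two theories describe $\X$ when it falls in a remote half-space.
\begin{enumerate}
\item
{\bf Profile random vector}: Suppose that $\X$ is in a max-domain of attraction and that its components are asymptotically dependent. \cite{W2024} showed that
$$
(\bar X-r,\ \X-\bar X\cdot\one)\ \big|\ \{\bar X>r\}\overset{d}\to(E,\U),\quad r\to\infty,
$$
with $E\sim\text{Exp}(1)$ independent of the {\it profile random vector} $\U\in\one^\perp$. The possible laws of $\U$ form a nonparametric class, in which the H\"usler--Reiss models are Gaussian. \cite{HRSE2026} replaced $\bar X$ by a weighted mean $\w^T\X$. Both papers work under asymptotic dependence, which excludes, for example, every nonsingular Gaussian copula.
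\item
{\bf Conditional extremes}: To allow asymptotic independence, \cite{HT2004} and \cite{HR2007} condition on one component being large and assume that the others converge after centring and scaling. The scales may now diverge. Convergence is a hypothesis, and the limit has no general parametric form. A Gaussian law is commonly used as a working assumption for fitting.
\end{enumerate}

The hyperplane $\one^\perp$ is attractive because linear methods can be used on it, and the projection $\X-\bar X\cdot\one$ can be computed whatever the dependence. What these methods see under asymptotic independence is left open by \cite{W2024}, apart from a bivariate remark on hidden regular variation \citep{MR2004}.

In this paper, we answer this question for {\it tame} distributions and generic weights. Roughly, $\Y$ is tame if it can be written down by a finite formula in algebraic operations, $\exp$ and $\log$, with latent variables allowed; see Section~\ref{sec:background}. No smoothness, convexity or symmetry is required, and $\Y$ need not have a density. We show that, for all $\w$ outside a lower-dimensional subset of the simplex, there are orthogonal coordinates $\bS(r)$ on $\one^\perp$, suitably centred and scaled, such that
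\begin{equation}\label{eq:intro}
(\w^T\X-r,\ \bS(r))\ \big|\ \{\w^T\X>r\}\overset{d}\to\big(\gamma E,\ \G,\ E\cdot\bc+Q(\G)+\U\big).
\end{equation}
Here $\G$ is standard Gaussian and collects the coordinates whose scales diverge. The remaining coordinates are not scaled. The map $Q$ is a polynomial of degree at most two, and $E$, $\G$ and $\U$ are independent.

We draw attention to two features of this result. First, convergence is a conclusion, and one formula covers asymptotic dependence and asymptotic independence. Second, the nonparametric part $\U$ of the limit is confined to fluctuations of order one. Everything that spreads out as the threshold grows is Gaussian, and it can act on the bounded fluctuations only through a quadratic. Thus, for the components with diverging scales, the working assumption of conditional extremes becomes a theorem once the half-space is in general position. Some weights must be excluded: for independent variables, \eqref{eq:intro} fails at equal weights.

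Gaussian limits on half-spaces are known under geometric hypotheses on the distribution. They were obtained for light-tailed elliptical laws \citep[e.g.,][]{AFG2005}, and by \cite{BE2007} for densities with smooth, positively curved, homothetic level sets and for perturbations of these. In those results all transversal directions are Gaussian. Our theorem needs no curvature, permits several diverging scales, and identifies how the Gaussian and non-Gaussian directions are coupled. Its closest deterministic analogue is due to \cite{BDL2011}: a generic linear function on a compact convex semialgebraic set decays quadratically along a manifold through its maximizer, and sharply across it.

\subsection*{Notation}

Vectors are set in boldface, $\bar x$ is the average of the components of $\x$, and $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ are the Euclidean, sum and maximum norms. We put $p=d-1$, $\one^\perp=\{\bv\in\R^d\mid\bv^T\one=0\}$ and $\Delta=\{\w\in(0,1)^d\mid\w^T\one=1\}$. Gradients and Hessians of functions on $\Delta$ are taken along $\one^\perp$. Given $q\le p$, a vector $\z\in\R^p$ is split into blocks $\z_1\in\R^q$ and $\z_2\in\R^{p-q}$, either of which may be empty. Expectation is written $\Ex$, and $C$ is a constant that may change from line to line.

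\section{Background on tame distributions}\label{sec:background}

A {\it restricted analytic function} vanishes outside a cube $[-1,1]^k$ and agrees on the cube with a function that is real analytic in a neighbourhood of it. A subset of $\R^n$ is {\it definable} if it is described by a finite formula built from real constants, $+$, $\times$, $<$, $\exp$, restricted analytic functions, logical connectives and quantifiers over real variables. A map is definable if its graph is. These sets make up the structure $\R_{\rm an,exp}$. Logarithms, real powers, maxima and definitions by cases are definable. So are compositions, inverses, derivatives, infima and pointwise limits of definable functions.

\begin{definition}\label{def:tame}
A random vector $\Y$ is tame if $\Y\overset{d}=\phi(\Z)$, where $\Z$ has a definable Lebesgue density on some $\R^n$ and $\phi:\R^n\to\R^d$ is definable.
\end{definition}

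Gaussian, Student, skew-normal and generalized hyperbolic vectors are tame. So are the logistic, inverted logistic, Clayton and Frank copulas, max-linear models with finitely many Fr\'echet factors, and ReLU or sigmoid networks with Gaussian input. The class is closed under finite mixtures, independent sums and definable transformations. The margins $F_j$ need not be definable, and we do not assume that the standardized vector $\X$ is tame.

The structure $\R_{\rm an,exp}$ is {\it o-minimal}: each definable subset of $\R$ is a finite union of points and intervals \citep{DMM1994}. We use the following standard consequences; see \cite{D1998}.
\begin{enumerate}
\item[(a)] A definable function of one variable has one-sided limits in $[-\infty,\infty]$ everywhere, and finitely many discontinuities.
\item[(b)] Given finitely many definable sets and functions on $\R^{m+1}$ and an integer $k$, there is a finite partition into definable {\it cells}, compatible with the sets, on each of which the functions are $C^k$. Each cell lies over a cell of $\R^m$. It is either the graph of a continuous definable function, or the band between two such functions, where $\pm\infty$ are allowed.
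\item[(c)] From a definable family of nonempty sets, one can choose a point definably in the parameter.
\end{enumerate}
A definable subset of $\R^m$ has empty interior if and only if it is Lebesgue null, and its closure is then a finite union of manifolds of dimension less than $m$. We say that a statement holds for {\it generic} points if it holds outside a relatively closed definable set with empty interior.

\section{Weighted peak-over-threshold and the limiting profile}\label{sec:main}

\subsection{The limit theorem}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $\Y$ be tame with continuous margins, and let $\X$ be its standardization to $\text{Exp}(1)$ margins. For every $\w\in\Delta$ there is $\gamma(\w)\in[1/d,1]$ such that
\begin{equation}\label{eq:gamma}
r^{-1}\log\pr(\w^T\X>r)\to-1/\gamma(\w),\quad r\to\infty.
\end{equation}
Moreover, there is a relatively closed definable set $\Delta_0\subset\Delta$, of dimension at most $d-2$, with the following property. For each $\w\in\Delta\setminus\Delta_0$ there are an integer $q\in\{0,\ldots,p\}$ and, depending definably on $r$, a centre $\bb(r)\in\one^\perp$, an orthonormal basis $\e_1(r),\ldots,\e_p(r)$ of $\one^\perp$, and scales
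$$
\sigma_1(r)\ge\cdots\ge\sigma_q(r)\to\infty,\qquad\sigma_{q+1}(r)=\cdots=\sigma_p(r)=1,
$$
such that the scores $S_i(r)=\e_i(r)^T\{\X-\bb(r)\}/\sigma_i(r)$ satisfy
\begin{equation}\label{eq:main}
\big(\w^T\X-r,\ \bS_1(r),\ \bS_2(r)\big)\ \big|\ \{\w^T\X>r\}\overset{d}\to\big(\gamma(\w)E,\ \G,\ E\cdot\bc+Q(\G)+\U\big).
\end{equation}
Here $E\sim\text{Exp}(1)$, $\G\sim N(\zero,I_q)$ and $\U\in\R^{p-q}$ are independent, $\U$ has a finite moment generating function near $\zero$, $\bc\in\R^{p-q}$ is constant, and $Q:\R^q\to\R^{p-q}$ is a polynomial map of degree at most two. All mixed moments converge in \eqref{eq:main}. The integer $q$ is constant on each of the finitely many connected components of $\Delta\setminus\Delta_0$.
\end{theorem}

Since $\e_i(r)\in\one^\perp$, the scores depend on $\X$ only through $\X-\bar X\cdot\one$. Together with $\w^T\X$ they determine $\X$. The theorem therefore gives a dichotomy for every linear combination, with one exceptional set for all of them.

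\begin{corollary}\label{cor:dichotomy}
In the setting of Theorem~\ref{thm:main}, let $\w\in\Delta\setminus\Delta_0$ and $\bv\in\R^d$. Let $m_r$ and $\tau_r^2$ be the mean and variance of $\bv^T\X$ given $\w^T\X>r$. Conditionally on this event, one of the following holds as $r\to\infty$.
\begin{enumerate}
\item[(i)] $\tau_r$ has a finite limit, and $\bv^T\X-m_r$ converges in distribution.
\item[(ii)] $\tau_r\to\infty$, and $(\bv^T\X-m_r)/\tau_r$ is asymptotically standard normal and independent of $\w^T\X-r$.
\end{enumerate}
For $d=2$, this holds for all but finitely many $\w\in\Delta$.
\end{corollary}

\begin{remark}
The normalization never magnifies. As for profile random vectors, fluctuations that vanish on the exponential scale are not recorded, and $\U$ may be degenerate. The theorem gives no rate of convergence and makes no claim about the profile for $\w\in\Delta_0$.
\end{remark}

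\subsection{The origin of the Gaussian components}

The proof does not expand a density around a dominating point. It works with the quantile of $\w^T\X$ at exceedance probability $e^{-s}$, viewed as a function of $\w$.

The first step replaces this quantile by a definable function $h(\w,s)$, up to an error that converges near generic $\w$. The integration theorems of \cite{CLR2000} and \cite{CM2011} concern subanalytic integrands and their logarithms, which excludes the Gaussian density. The appendix therefore proves the substitute that we need.

The second step studies the Hessian of $h$ in $\w$. Its eigenvectors and diverging eigenvalues supply the axes and scales in the theorem. Suppose that $d=2$ and $h''\to\infty$ on an interval of weights. Then $(h'')^{-1/2}\to0$. A definable family cannot oscillate, so the derivative of $(h'')^{-1/2}$ also tends to zero at generic weights. This says that $h'''/(h'')^{3/2}\to0$, so $h$ is asymptotically quadratic on its natural scale. In higher dimensions the eigenvectors rotate with $\w$, and this rotation can produce a quadratic term $Q$. The last step turns the local shape of $h$ into a moment generating function.

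\section{Principal component analysis}\label{sec:pca}

\cite{W2024} proposed principal component analysis of the profile as a way to reduce dimension under asymptotic dependence. Theorem~\ref{thm:main} describes the population version of this procedure without that assumption. Let
$$
\Sigma_r=\text{cov}(\X-\bar X\cdot\one\mid\w^T\X>r),
$$
regarded as an operator on $\one^\perp$, with eigenvalues $\ell_1(r)\ge\cdots\ge\ell_p(r)$.

\begin{corollary}\label{cor:pca}
In the setting of Theorem~\ref{thm:main}, the set $\Delta_0$ can be chosen so that the following hold for $\w\in\Delta\setminus\Delta_0$.
\begin{enumerate}
\item[(i)] $\ell_i(r)/\sigma_i(r)^2\to1$ for $i\le q$, and $\ell_i(r)$ is bounded for $i>q$.
\item[(ii)] Given $\w^T\X>r$, the first $q$ standardized principal components converge jointly to $N(\zero,I_q)$, independently of the excess $\w^T\X-r$.
\item[(iii)] $\gamma$ is $C^2$ near $\w$, and $\Sigma_r/r\to\nabla^2\gamma(\w)$.
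\end{enumerate}
\end{corollary}

So $q$ is intrinsic: it counts the eigenvalues that grow with the threshold. When $q>0$, the first $q$ principal components carry almost all of the variance, but their limit law is the same for every model. The nonparametric part $\U$ lies in the components that a variance criterion would discard.

Part (iii) links the hyperplane to the geometric approach to extremes. When the sample cloud of $\X$, scaled by $\log n$, has a limit set \citep{NW2022}, $\gamma$ is its support function. No scale exceeds the order $r^{1/2}$, and the number of scales of exactly this order is the rank of $\nabla^2\gamma(\w)$. If this rank is $p$, the limit is a Gaussian profile with an independent exponential excess. This is the form of a H\"usler--Reiss model, but with a covariance proportional to the threshold.

\section{Examples}\label{sec:examples}

The calculations below illustrate the terms of \eqref{eq:main}. They are not used in the proofs.

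Under asymptotic dependence, $\X-r\cdot\one$ converges given $\w^T\X>r$, for every $\w\in\Delta$. Then $\gamma=1$, $q=0$ and $\bc=\zero$. Up to the choice of coordinates, $\U$ is the profile random vector of \cite{W2024}, exponentially tilted as in \cite{HRSE2026}. This is why $\U$ cannot be given a parametric form.

Suppose next that the components are independent. If $w_1$ is strictly the largest weight, then $X_2,\ldots,X_d$ converge to independent exponential variables with rates $1-w_j/w_1$. Again $q=0$, but now $\gamma=w_1$ and the centre drifts linearly in $r$. At equal weights, $\X/(dr)$ converges to the uniform law on $\Delta$. This satisfies neither alternative of Corollary~\ref{cor:dichotomy}, so $\Delta_0$ cannot be omitted.

The quadratic term already occurs for a Gaussian copula. Let $\Z$ be bivariate standard normal and $Y_j=\mathbf a_j^T\Z$, $j=1,2,3$, for distinct unit vectors $\mathbf a_j$ in the open positive quadrant. Let $m_1>m_2$ be the eigenvalues of $\sum_jw_j\mathbf a_j\mathbf a_j^T$. In the corresponding eigenbasis, write $\Y=Z_1\bal+Z_2\bbe$ with $\bal>\zero$. Given $\w^T\X>r$, the excess and $Z_2$ converge to independent variables $m_1E$ and $N\{0,m_1/(m_1-m_2)\}$. From $X_j=Y_j^2/2+\log\{(2\pi)^{1/2}Y_j\}+o(1)$ we obtain, up to a deterministic shift and a vanishing error,
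$$
\X\approx E\,\bal^2+\Big(\frac{2r}{m_1}\Big)^{1/2}Z_2\,\bal\bbe+\frac{Z_2^2}{2}\Big(\bbe^2-\frac{m_2}{m_1}\bal^2\Big),
$$
where products are componentwise. The vectors $\bal^2$, $\bal\bbe$ and $\bbe^2$ are linearly independent. Hence $q=1$ and $Q$ has degree exactly two, for every $\w\in\Delta$.

\appendix

\section{Proofs}\label{sec:proofs}

Lemmas~\ref{lem:primitive}--\ref{lem:generic} are tools about definable functions. Lemmas~\ref{lem:half} and \ref{lem:shape} are the first two steps described in Section~\ref{sec:main}. The theorem and its corollaries are proved last.

\subsection{Definable families}

We use two results of \cite{DMM1994}. In an ordered field containing $\R$, write $g\preceq k$ if $|g|\le C|k|$ for a real $C$, and $g\asymp k$ if $g\preceq k\preceq g$.
\begin{enumerate}
\item[(F1)] Every definable function is given, on each of finitely many definable pieces, by a term: a composition of real constants, field operations, restricted analytic functions, $\exp$ and $\log$.
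\item[(F2)] Let $\mathbb K$ be an elementary extension of the real field with restricted analytic functions. Call a subfield containing $\R$ {\it closed} if it is closed under these functions and under roots of positive elements. Let $\mathbb M$ be closed, and let $\mathbb L$ be the closed subfield generated by $\mathbb M$ and $N$ further elements. Then for any nonzero $u_0,\ldots,u_N\in\mathbb L$ there are integers $n_i$, not all zero, and $c\in\mathbb M$ with $\prod u_i^{n_i}\asymp c$.
\end{enumerate}
These are in Sections 4 and 2--3 of that paper, respectively. Statement (F2) is the valuation inequality; see also \cite{D1997}. The use of a smallest logarithmic derivative in the next proof comes from asymptotic integration in Hardy fields \citep{R1983}.

\begin{lemma}\label{lem:primitive}
Let $f:\R^m\times\R\to[0,\infty)$ be definable. There are finitely many definable functions $P_i(\bt,x)$ such that, for every $\bt$ and all but finitely many $x$ with $f(\bt,x)>0$, some $P_i$ is differentiable in $x$ and satisfies $f/2\le\partial_xP_i\le2f$ at $(\bt,x)$.
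\end{lemma}

\begin{proof}
Suppose not. Consider the set $\{f>0\}$, the sets $\{x\ne a(\bt)\}$ for definable $a$, and, for each definable $P$, the set where $P$ fails the stated condition. These sets have the finite intersection property, so they belong to an ultrafilter $\mathcal F$. Identify two definable functions if they agree on a member of $\mathcal F$. This gives an ordered field $\mathbb K$, which by (c) is an elementary extension of $\R_{\rm an,exp}$. The functions of $\bt$ alone form a closed subfield $\mathbb M$.

By (b), each definable member of $\mathcal F$ contains a cell in $\mathcal F$. This cell is not a graph, so it is a band. We may take finitely many given functions to be $C^1$ on it, with constant signs and with $x$-derivatives of constant sign. Thus $g'=\partial_xg$ is a well-defined derivation of $\mathbb K$. It suffices to find $P\in\mathbb K$ with $P'\asymp f$. Indeed, a real multiple of $P$ then satisfies the stated condition on a member of $\mathcal F$, a contradiction.

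For $g\ne0$ put $g^\dagger=g'/g$, and call $g$ {\it flat} if $g\asymp c$ for some $c\in\mathbb M$. Then
\begin{equation}\label{eq:flat}
k\text{ flat and }g^\dagger\preceq k^\dagger\quad\Longrightarrow\quad g\text{ flat}.
\end{equation}
To see this, note that on the fibres of a suitable band, $\log|k|$ is monotone with uniformly bounded oscillation, and $|g^\dagger|\le C|k^\dagger|$. So $\log|g|$ also has uniformly bounded oscillation, and $g\asymp g(\bt,a(\bt))$ for a definable section $a$ of the band. Taking $k=1$ shows that a non-flat element has nonzero derivative.

By (F1), $f$ equals a term in $\mathbb K$. Let $\mathbb L$ be the closed subfield generated by $\mathbb M$ and the subterms of $f$, of which there are $N$, say. By the chain rule, the derivative of each subterm lies in $\mathbb L$, and then so does the derivative of each element of $\mathbb L$. Suppose that $u_0,\ldots,u_N\in\mathbb L$ are non-flat and that no two $u_i^\dagger$ are $\asymp$-equivalent. By (F2), some nontrivial product $k=\prod u_i^{n_i}$ is flat. But $k^\dagger=\sum n_iu_i^\dagger\asymp u_j^\dagger$ for some $j$, contradicting \eqref{eq:flat}. So the logarithmic derivatives of the non-flat elements of $\mathbb L$ fall into finitely many $\asymp$-classes.

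If $f\asymp c\in\mathbb M$, take $P=cx$. Otherwise choose a non-flat $u\in\mathbb L$ with $u^\dagger$ in the smallest class, and put $g=f/u^\dagger\in\mathbb L$. If $g\asymp c\in\mathbb M$, take $P=c\log|u|$. If $g$ is not flat, then $k=u^\dagger/g^\dagger\preceq1$, so $e^k$ is flat. Since $(e^k)^\dagger=k'$, \eqref{eq:flat} shows that $k'/u^\dagger$ is infinitesimal. Then $P=kg$ satisfies $P'=f(1+k'/u^\dagger)\asymp f$.
\end{proof}

\begin{lemma}\label{lem:cube}
Let $f:\R^m\times\R^n\to[0,\infty)$ be definable. There are definable maps $J(\bt)\in[0,\infty)$, $\Psi(\bt,\bu)\in\R^n$ and $\omega(\bt,\bu)\in[2^{-n},2^n]$ such that, whenever $f(\bt,\cdot)$ is integrable and $\psi\ge0$ is Borel,
\begin{equation}\label{eq:cube}
\int\psi(\z)f(\bt,\z)\,d\z=J(\bt)\int_{(0,1)^n}\psi\{\Psi(\bt,\bu)\}\,\omega(\bt,\bu)\,d\bu.
\end{equation}
\end{lemma}

\begin{proof}
Let $n=1$. By Lemma~\ref{lem:primitive} and (b), the line is cut, definably in $\bt$, into a bounded number of points and intervals. On each interval either $f=0$, or one $P_i$ is $C^1$ with $f/2\le\partial_xP_i\le2f$. Let $\tilde f$ equal this derivative on intervals of the second kind, and $f$ elsewhere. Then $P(\bt,x)=\int_{-\infty}^x\tilde f(\bt,y)\,dy\in[0,\infty]$ is a finite sum of increments of the $P_i$, so it is definable.

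If $0<P(\bt,\infty)<\infty$, let $J=P(\bt,\infty)$ and let $\Psi(\bt,\cdot)$ be the quantile function of the density $\tilde f(\bt,\cdot)/J$. Let $\omega$ be $f/\tilde f$ evaluated at $\Psi$, with $0/0=1$. For other $\bt$ put $J=0$, $\Psi=0$ and $\omega=1$. This gives \eqref{eq:cube}.

For $n>1$, apply this to the last coordinate, treating the others as parameters. By Fubini's theorem, the identity holds for almost all values of the other coordinates, and the resulting $J$ is integrable in them. Apply the induction hypothesis to this $J$, compose the maps, and multiply the weights.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $O\subset\R^m$ be open and $g:O\times(s_*,\infty)\to\R$ be definable. A generic point of $O$ is the centre of a closed ball $\mathcal N$ such that $g$ is $C^3$ near $\mathcal N\times[s_0,\infty)$ for some $s_0$. Moreover, as $s\to\infty$, either $g(\cdot,s)$ tends to $+\infty$ or to $-\infty$ uniformly on $\mathcal N$, or it converges in $C^2(\mathcal N)$.
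\end{lemma}

\begin{proof}
The first claim follows from (b), by taking the top band over each open cell of the base. By (a), the pointwise limit $g_\infty$ exists. Near a generic point it is either finite and continuous, or identically $+\infty$ or $-\infty$.

Suppose that $g$ is bounded, and for $t>1$ put
$$
\tau(\x,t)=\inf\{s'>s_*:\ |g(\x,s)-g_\infty(\x)|\le1/t\text{ for all }s\ge s'\}.
$$
By the first claim, $\tau$ is continuous on $\mathcal N\times[t_0,\infty)$ around a generic point. It is therefore bounded on $\mathcal N$ for each large $t$, which gives uniform convergence. In general, apply this to $g/(1+|g|)$ and to the same transform of the first and second derivatives of $g$. If a family converges uniformly to a finite limit on a ball, then by the mean value theorem none of its partial derivatives tends uniformly to $\pm\infty$ there. Hence these derivatives converge uniformly to finite limits.
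\end{proof}

\subsection{Probabilities of half-spaces}

\begin{lemma}\label{lem:half}
Let $\X$ be as in Theorem~\ref{thm:main}. There is a definable function $h(\w,s)$ such that $h(\w,s)/s\to\gamma(\w)\in[1/d,1]$ and \eqref{eq:gamma} holds, for every $\w\in\Delta$. A generic $\w$ is the centre of a ball $\mathcal N$ with the following properties.
\begin{enumerate}
\item[(i)] $h(\cdot,s)/s\to\gamma$ in $C^2(\mathcal N)$, and $\partial_sh(\cdot,s)\to\gamma$ uniformly on $\mathcal N$.
\item[(ii)] For each $y_0\in\R$ there is $C$ such that, for all large $s$,
$$
e^s\,\pr\{\bv^T\X>h(\bv,s)+y\}\le Ce^{-y/2},\quad\bv\in\mathcal N,\ y\ge y_0.
$$
\item[(iii)] There is $a(\w)\in(0,\infty)$ such that, for each $y\in\R$,
$$
e^s\,\pr\{\bv^T\X>h(\bv,s)+y'\}\to a(\w)e^{-y/\gamma(\w)}\quad\text{as }(\bv,s,y')\to(\w,\infty,y).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\Y=\phi(\Z)$, where $\Z$ has definable density $f$. We first deal with the margins. Lemma~\ref{lem:cube}, applied to $f(\z)1\{\phi_j(\z)>y\}$, gives $1-F_j=J_jI_j$. Here $J_j$ is definable and $I_j(y)=\int\omega_j(y,\bu)\,d\bu\in[2^{-n},2^n]$. By (a) and dominated convergence, $I_j$ has one-sided limits at every point of $[-\infty,\infty]$. On $\{F_j<1\}$ it has finitely many discontinuities, because $F_j$ is continuous. Move a positive step function from $I_j$ to $J_j$, and redefine $I_j$ on $\{F_j=1\}$, so that $I_j$ becomes positive and continuous on $[-\infty,\infty]$. Then, almost surely,
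$$
\X=\chi(\Z)+\eta\{\phi(\Z)\},
$$
where $\chi$ is definable and $\eta:[-\infty,\infty]^d\to\R^d$ is continuous. Fix $\kappa\ge n\log2$ with $|\eta|_\infty\le\kappa$.

Now apply Lemma~\ref{lem:cube} to $f(\z)1\{\w^T\chi(\z)>x\}$, with parameter $(\w,x)$. Let $J$, $\Psi$ and $\omega$ be the resulting maps, and put
$$
h(\w,s)=\inf\{x:J(\w,x)\le e^{-s}\},\qquad h^*(\w,s)=\inf\{x:\pr(\w^T\X>x)\le e^{-s}\}.
$$
Since $J(\w,x)$ is within a factor $e^\kappa$ of $\pr\{\w^T\chi(\Z)>x\}$, we have
\begin{equation}\label{eq:sandwich}
h(\w,s-\kappa)-\kappa\le h^*(\w,s)\le h(\w,s+\kappa)+\kappa,\quad s>0.
\end{equation}
Also $X_j/d\le\w^T\X\le\max_kX_k$, where $w_j$ is a largest weight, and so $s/d\le h^*(\w,s)\le s+\log d$. Hence $h$ is finite for $s>\kappa$, and by (a), $h/s$ has a limit $\gamma(\w)\in[1/d,1]$. By \eqref{eq:sandwich}, $h^*/s$ has the same limit, which gives \eqref{eq:gamma}. By (a) and l'H\^opital's rule, so does $\partial_sh$. Lemma~\ref{lem:generic} now gives (i).

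In particular, $1/(2d)\le\partial_sh\le2$ on $\mathcal N$ for large $s$. The upper bound and \eqref{eq:sandwich} give $h^*(\bv,s+t)\le h(\bv,s)+2t+3\kappa$ for $t\ge0$. The lower bound gives $h^*(\bv,s-t_0)\le h(\bv,s)+y_0$ for some $t_0$ depending on $y_0$. These two inequalities prove (ii).

For $y'\ge0$, the event in (iii) is contained in $\{\bv^T\chi(\Z)>h(\bv,s)-\kappa\}$. So the left side of (iii) equals
\begin{equation}\label{eq:param}
e^sJ\int_{(0,1)^n}1\big[\bv^T\chi(\Psi)-h(\bv,s)+\bv^T\eta\{\phi(\Psi)\}>y'\big]\,\omega\,d\bu,
\end{equation}
with $J$, $\Psi$ and $\omega$ evaluated at the parameter $(\bv,h(\bv,s)-\kappa)$. The functions
$$
e^sJ,\qquad\omega,\qquad\bv^T\chi(\Psi)-h,\qquad\phi_1(\Psi),\ \ldots,\ \phi_d(\Psi)
$$
are definable in $(\bv,\bu,s)$, and the first is bounded by (ii). Apply Lemma~\ref{lem:generic} to them, with $O=\Delta\times(0,1)^n$. By Fubini's theorem, the exceptional set has a null fibre over generic $\w$. For such $\w$ and almost every $\bu$, all these functions converge in $[-\infty,\infty]$ as $(\bv,s)\to(\w,\infty)$. Since $\eta$ is continuous, so does the expression compared with $y'$ in \eqref{eq:param}.

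Choose $y_1>0$ such that the limit of this expression equals $y_1$ only on a null set of $\bu$. By dominated convergence, the limit in (iii) exists and is finite at $y=y_1$. By (i), $h(\bv,s+t)=h(\bv,s)+\gamma(\w)t+o(1)$ for each real $t$. Replacing $s$ by $s+t$ shows that the limit exists at $y_1+\gamma(\w)t$, and is $e^{-t}$ times the limit at $y_1$. It therefore has the stated form for all $y$. Finally, $h^*\ge h-3\kappa$ for large $s$, so the limit is at least $1$ when $y<-3\kappa$. Thus $a(\w)>0$.
\end{proof}

\subsection{The local shape of a definable family}

Let $h:\Delta\times(s_*,\infty)\to\R$ be any definable function, and let $H(\w,s)$ be its Hessian in $\w$, set to zero where $h$ is not $C^2$. Let $\mu_1,\ldots,\mu_p$ be the eigenvalues of $H$, in decreasing order of absolute value. By (c), we may choose definable orthonormal eigenvectors $\e_i(\w,s)\in\one^\perp$. Put $\lambda_i=(1+\mu_i^2)^{1/2}$.

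By Lemma~\ref{lem:generic}, a generic $\w_0$ is the centre of a ball $\mathcal N$ on which $h$ is $C^3$ for large $s$ and, for some integer $q$,
\begin{equation}\label{eq:C1}
\begin{gathered}
\e_i\ (i\le p)\text{ and }\mu_i\ (i>q)\text{ converge in }C^1(\mathcal N),\\
\lambda_i^{-1/2}\to0\text{ in }C^1(\mathcal N)\quad(i\le q).
\end{gathered}
\end{equation}
In particular $q$ is locally constant. Put $\bb_s=\nabla h(\w_0,s)$, and for $\z\in\R^p$ define
\begin{align*}
B_s\z&=\sum_{i\le q}z_i|\mu_i(\w_0,s)|^{-1/2}\e_i(\w_0,s)+\sum_{i>q}z_i\e_i(\w_0,s),\\
D_s(\z)&=h(\w_0+B_s\z,s)-h(\w_0,s)-\bb_s^TB_s\z.
\end{align*}
Then $B_s\to B_\infty$, where $B_\infty\z$ depends only on $\z_2$ and $B_\infty^TB_\infty\z=(\zero,\z_2)$. Let $A_0$ be the diagonal matrix of the eventual signs of $\mu_1(\w_0,s),\ldots,\mu_q(\w_0,s)$.

\begin{lemma}\label{lem:shape}
For generic $\w_0$, the functions $D_s$ converge uniformly near $\zero$ to a function $D$ with $D(\z_1,\zero)=\z_1^TA_0\z_1/2$. If $A_0=I_q$, then near $\zero$,
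\begin{equation}\label{eq:shape}
D(\z)=\alpha_0(\z_2)+\max_{\g\in\R^q}\left\{\z_1^T\g+\z_2^TQ_0(\g)-|\g|^2/2\right\}
\end{equation}
for a function $\alpha_0$ and a polynomial map $Q_0$ of degree at most two.
\end{lemma}

Step 2 below is the usual comparison of local norms for self-concordant functions \citep{NN1994}. Step 4 is an asymptotic counterpart of the fact that the kernel of a Hessian of constant rank is constant along its own leaves \citep{HN1959}.

\begin{proof}
All estimates are uniform over $\w\in\mathcal N$ and large $s$.

{\it Step 1: third derivatives.} Let $\partial_k$ denote differentiation in the direction $\e_k$. The array $T_{ijk}=\e_i^T(\partial_kH)\e_j$ is the third derivative of $h$ in the eigenbasis, so it is symmetric. Differentiating $H\e_j=\mu_j\e_j$ gives
\begin{equation}\label{eq:T}
T_{iik}=\partial_k\mu_i,\qquad T_{ijk}=(\mu_j-\mu_i)\,\e_i^T\partial_k\e_j\quad(i\ne j).
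\end{equation}
Let $t_{ijk}=|T_{ijk}|(\lambda_i\lambda_j\lambda_k)^{-1/2}$. At a given point, use the symmetry to arrange $\lambda_i\le\lambda_j\le\lambda_k$. If $i\ne j$, then \eqref{eq:C1} and \eqref{eq:T} give $|T_{ijk}|\le C\lambda_j$, so $t_{ijk}\le C\lambda_i^{-1/2}$. If $i=j$, then $t_{ijk}\le|\partial_k\mu_i|\lambda_i^{-3/2}$. By \eqref{eq:C1}, this is bounded for $i>q$ and tends to zero for $i\le q$. Therefore
\begin{equation}\label{eq:t}
t_{ijk}\le C\ \text{ for all }i,j,k,\qquad t_{ijk}\to0\ \text{ if }i,j,k\le q.
\end{equation}

{\it Step 2: comparison of norms.} Let $\Lambda=\sum_i\lambda_i\e_i\e_i^T$ and $\|\bv\|_\w^2=\bv^T\Lambda(\w,s)\bv$. The entries $\e_i^T(\partial_k\Lambda)\e_j$ are given by \eqref{eq:T} with $\lambda$ in place of $\mu$. The map $\mu\mapsto(1+\mu^2)^{1/2}$ is $1$-Lipschitz, so these entries are at most $|T_{ijk}|$ in absolute value. By \eqref{eq:t}, there is $C_0$ such that the derivative of $\|\bv\|_\w^2$ in a direction $\bde$ is at most $C_0\|\bde\|_\w\|\bv\|_\w^2$ in absolute value.

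Let $0<\|\bde\|_{\w_0}\le1/C_0$ with $\w_0+\bde\in\mathcal N$, and put $n(\tau)=\|\bde\|_{\w_0+\tau\bde}$. Then $|(1/n)'|\le C_0/2$, so $n\le2/C_0$ on $[0,1]$. Integrating the derivative of $\log\|\bv\|^2_{\w_0+\tau\bde}$ gives
\begin{equation}\label{eq:norms}
e^{-1}\|\bv\|_{\w_0}\le\|\bv\|_{\w_0+\bde}\le e\|\bv\|_{\w_0}.
\end{equation}
By construction, $\|B_s\bze\|_{\w_0}$ is comparable to $|\bze|$. Hence so is $\|B_s\bze\|_{\w_0+B_s\z}$, for all $\z$ in a fixed neighbourhood of $\zero$, which we take to be a product of two balls. On this neighbourhood the second derivatives of $D_s$ are bounded, and by \eqref{eq:t} so are the third. Also $D_s(\zero)=0$ and $\nabla D_s(\zero)=\zero$. By (a), $D_s$ converges pointwise. By the Arzel\`a--Ascoli theorem, it converges in $C^2$. Call the limit $D$.

{\it Step 3: $D$ is quadratic in $\z_1$.} Let $\bv=B_s(\bze_1,\zero)$ with $|\bze_1|\le1$. Its coordinates $\lambda_i^{1/2}\e_i^T\bv$ at the point $\w_0+B_s\z$ are bounded by Step 2. For $i>q$ they tend to zero, since $|\bv|\to0$ and $\lambda_i$ is bounded. By \eqref{eq:t} and polarization, all third derivatives of $D_s$ in $\z_1$ tend to zero uniformly. Thus
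$$
D(\z)=\alpha(\z_2)+\z_1^T\bbe(\z_2)+\z_1^TA(\z_2)\z_1/2,
$$
with $C^2$ coefficients, $\alpha(\zero)=0$, $\bbe(\zero)=\zero$ and $A(\zero)=A_0$. This proves the first claim. Assume from now on that $A_0=I_q$, and shrink the neighbourhood so that $A$ is positive definite.

{\it Step 4: the Schur complement.} Write $D_{ab}$ for the blocks of $\nabla^2D$. We claim that $V(\z)=D_{22}-D_{21}D_{11}^{-1}D_{12}$ does not depend on $\z_1$. Fix $\z$ and put $\w_s=\w_0+B_s\z$. Its limit $\w_\infty=\w_0+B_\infty\z$ depends only on $\z_2$.

For $i>q$ let $\bze_s^i=B_s^{-1}\e_i(\w_s,s)$. Since $\|\e_i(\w_s,s)\|_{\w_s}^2=\lambda_i$ is bounded, Step 2 shows that $\bze_s^i$ is bounded. Let $\bze^i$ be its limit, which exists by (a). Then $B_\infty\bze^i=\e_i(\w_\infty,\infty)$. So the lower blocks $\bze_2^i$, $i>q$, form an orthonormal basis of $\R^{p-q}$ that depends only on $\z_2$. Next,
$$
\nabla^2D_s(\z)\bze_s^i=B_s^TH(\w_s,s)\e_i(\w_s,s)=\mu_i(\w_s,s)B_s^TB_s\bze_s^i.
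$$
In the limit, $\nabla^2D(\z)\bze^i=\mu_i(\w_\infty,\infty)(\zero,\bze_2^i)$. Eliminating the upper block gives $V(\z)\bze_2^i=\mu_i(\w_\infty,\infty)\bze_2^i$. These eigenvalues and eigenvectors depend only on $\z_2$, which proves the claim.

{\it Step 5: a partial Legendre transform.} Let
$$
D^*(\g,\z_2)=\alpha(\z_2)-\{\g-\bbe(\z_2)\}^TA(\z_2)^{-1}\{\g-\bbe(\z_2)\}/2,
$$
so that $D(\z)=\max_\g\{\z_1^T\g+D^*(\g,\z_2)\}$. For small $(\g,\z_2)$, $D^*$ is the minimum of $D(\z)-\z_1^T\g$ over $\z_1$, and its Hessian in $\z_2$ is $V$ evaluated at the minimizer. By Step 4, $D^*(\g,\z_2)-D^*(\zero,\z_2)$ is affine in $\z_2$. It is a polynomial of degree at most two in $\g$, and equals $-|\g|^2/2$ at $\z_2=\zero$. Hence it has the form $-|\g|^2/2+\z_2^TQ_0(\g)$, first for small $\g$ and then for all $\g$. This is \eqref{eq:shape}.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
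Take $h$ from Lemma~\ref{lem:half}, which also gives \eqref{eq:gamma}. Let $\Delta_0$ be the union of the exceptional sets in Lemmas~\ref{lem:half} and \ref{lem:shape}. Fix $\w_0\notin\Delta_0$ and write $\gamma=\gamma(\w_0)$. A whole neighbourhood of $\w_0$ avoids $\Delta_0$.

{\it Step 1: limits on half-spaces.} Divide the definition of $D_s$ by $s$ and use Lemma~\ref{lem:half}(i). For small $\z$ this gives
$$
\gamma_\z:=\gamma(\w_0+B_\infty\z)=\gamma+\bc^T\z_2,\qquad\text{where }(\zero,\bc)=B_\infty^T\nabla\gamma(\w_0).
$$
Let $R_s=\w_0^T\X-h(\w_0,s)$ and $\W_s=B_s^T(\X-\bb_s)$. Let $\nu_s$ be $e^s$ times the law of $(R_s,\W_s)$, with coordinates $(\rho,\x)\in\R\times\R^p$. For $\bv=\w_0+B_s\z$ we have
$$
\bv^T\X-h(\bv,s)=R_s+\z^T\W_s-D_s(\z).
$$
By Lemmas~\ref{lem:half} and \ref{lem:shape}, there is $\epsilon>0$ such that, for $|\z|\le2\epsilon$ and $y\in\R$,
\begin{equation}\label{eq:masses}
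\nu_s\{\rho+\z^T\x>y\}\to a(\w_0+B_\infty\z)\exp\left\{\frac{D(\z)-y}{\gamma_\z}\right\}.
\end{equation}
Moreover, for each $y_0$ and all large $s$, the left side is at most $Ce^{-y/2}$ for all $y\ge y_0$.

{\it Step 2: tightness.} Let $M=\rho+2\epsilon|\x|_\infty$. Taking $\z$ to be $\pm2\epsilon$ times the coordinate vectors gives $\nu_s\{M>y\}\le Ce^{-y/2}$ for $y\ge y_0$. On the open set $O_y=\{\rho+\epsilon|\x|_\infty>y\}$ we have $0\le\epsilon|\x|_\infty<M-y$, so $|\rho|+|\x|\le C(|M|+|y|)$. Hence there is $\delta>0$ such that
\begin{equation}\label{eq:expmom}
\limsup_{s\to\infty}\int_{O_y}e^{\delta(|\rho|+|\x|)}\,d\nu_s<\infty,\quad y\in\R.
\end{equation}
The sets $O_y$ exhaust $\R\times\R^p$, and $O_y$ contains $\{\rho+\z^T\x>y\}$ when $|\z|_1\le\epsilon$. So every sequence $s\to\infty$ has a subsequence along which $\nu_s$ converges vaguely, and each limit $\nu$ has an exponential moment on every $O_y$. By \eqref{eq:expmom}, no mass escapes from these half-spaces. Since the right side of \eqref{eq:masses} is continuous in $y$, it equals $\nu\{\rho+\z^T\x>y\}$ for $|\z|_1\le\epsilon$.

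{\it Step 3: uniqueness.} A measure $\nu$ with an exponential moment on every $O_y$ is determined by these half-space masses. Indeed, let $\psi\ge0$ be smooth with compact support in $\R$, and let $\psi_k$ be its $k$-fold primitive that vanishes near $-\infty$. The masses determine
$$
\z\mapsto\int\psi_k(\rho+\z^T\x)\,d\nu,\quad|\z|_1\le\epsilon.
$$
The integrands and their derivatives are supported in one set $O_y$ and grow polynomially, so we may differentiate under the integral. The derivatives of order $k$ at $\z=\zero$ are the integrals $\int x_{i_1}\cdots x_{i_k}\psi(\rho)\,d\nu$. These are the moments of a finite measure on $\R^p$ with an exponential moment, so they determine it. Varying $\psi$ determines $\nu$. In particular, $\nu_s\to\nu$ vaguely without passing to subsequences.

{\it Step 4: the exponential excess.} For real $t$, the measure $e^t\nu\{\,\cdot+t(\gamma,\zero,\bc)\}$ has the same half-space masses as $\nu$, because $\gamma_\z=\gamma+\bc^T\z_2$. It also has an exponential moment on every $O_y$. By Step 3 it equals $\nu$. Therefore $\nu$ is the image of $a(\w_0)e^{-t}dt\otimes\pr(\W\in d\x)$ under
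$$
(t,\x)\mapsto(\gamma t,\ \x_1,\ \x_2+t\bc),
$$
for some random vector $\W=(\W_1,\W_2)$. Computing the half-space masses from this representation and comparing with \eqref{eq:masses}, we get
\begin{equation}\label{eq:mgf}
\Ex\exp(\bth^T\W)=\frac{a(\w_0+B_\infty\z)}{a(\w_0)}\exp\left\{\frac{D(\z)}{\gamma_\z}\right\},\qquad\bth=\z/\gamma_\z.
\end{equation}
Note that $1/\gamma_\z=(1-\bc^T\bth_2)/\gamma$. So $\bth$ ranges over a neighbourhood of $\zero$, and $\z_2$ is a function of $\bth_2$ alone.

{\it Step 5: the law of $\W$.} Taking $\z_2=\zero$ in \eqref{eq:mgf} gives $\log\Ex\exp(\bth_1^T\W_1)=\gamma\,\bth_1^TA_0\bth_1/2$. A cumulant generating function is convex, so $A_0=I_q$ and $\W_1\sim N(\zero,\gamma I_q)$. Thus \eqref{eq:shape} applies. Put $Q_1(\g)=Q_0(\g)+\bc\,|\g|^2/(2\gamma)$. Then
$$
\frac{D(\z)}{\gamma_\z}=\frac{\alpha_0(\z_2)}{\gamma_\z}+\max_\g\left\{\bth_1^T\g+\bth_2^TQ_1(\g)-\frac{|\g|^2}{2\gamma}\right\}.
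$$
For small $\bth_2$, the expression in braces is a strictly concave quadratic in $\g$, and its Hessian depends only on $\bth_2$. The integral of its exponential is therefore the exponential of its maximum, times a function of $\bth_2$. Hence, for some finite function $k$ and all small $\bth$,
$$
\Ex\exp(\bth_1^T\W_1+\bth_2^T\W_2)=k(\bth_2)\,\Ex\exp\{\bth_1^T\W_1+\bth_2^TQ_1(\W_1)\}.
$$
Fix $\bth_2$. Uniqueness of Laplace transforms in $\bth_1$ gives, almost surely,
$$
\Ex\{\exp(\bth_2^T\W_2)\mid\W_1\}=k(\bth_2)\exp\{\bth_2^TQ_1(\W_1)\}.
$$
Put $\U=\W_2-Q_1(\W_1)$. Conditionally on any event of positive probability determined by $\W_1$, the vector $\U$ has moment generating function $k$ near $\zero$. So $\U$ is independent of $\W_1$.

{\it Step 6: conclusion.} By Lemma~\ref{lem:half}(i), for large $r$ there is a unique large $s=s(r)$ with $h(\w_0,s)=r$, and it is definable in $r$. The law of $(R_s,\W_s)$ given $\w_0^T\X>r$ is the normalized restriction of $\nu_s$ to $\{\rho>0\}$. By Steps 2--4 it converges weakly to the law of $(\gamma E,\W_1,\W_2+E\cdot\bc)$, with $E\sim\text{Exp}(1)$ independent of $\W$. By \eqref{eq:expmom}, all moments converge. This is \eqref{eq:main}, with
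\begin{gather*}
\bb(r)=\bb_s,\qquad\e_i(r)=\e_i(\w_0,s),\qquad\sigma_i(r)=\{\gamma\mu_i(\w_0,s)\}^{1/2}\quad(i\le q),\\
\G=\gamma^{-1/2}\W_1,\qquad Q(\g)=Q_1(\gamma^{1/2}\g).
\end{gather*}
Finally, $q$ is locally constant by \eqref{eq:C1}, and by (b) the set $\Delta\setminus\Delta_0$ has finitely many connected components.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Write $\bv=(\bv^T\one)\w+\bv_0$ with $\bv_0\in\one^\perp$. Up to a deterministic term,
$$
\bv^T\X=(\bv^T\one)(\w^T\X-r)+\bt(r)^T\bS(r),\qquad t_i(r)=\sigma_i(r)\,\e_i(r)^T\bv_0.
$$
The vector $\bt(r)$ is definable and its block $\bt_2(r)$ is bounded. By (a), either $\bt(r)$ converges, or $|\bt(r)|\to\infty$ and $\bt(r)/|\bt(r)|$ converges to a unit vector with vanishing second block. Convergence in distribution and of second moments in \eqref{eq:main} gives (i) in the first case and (ii) in the second. For $d=2$, the set $\Delta_0$ is definable of dimension at most zero, hence finite.
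\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pca}]
The conditional covariance matrix $K_r$ of $\bS(r)$ converges, and the upper left block of its limit is $I_q$. For a unit vector $\bv\in\one^\perp$ put $t_i=\sigma_i\e_i^T\bv$. Then $|\bt_2|\le1$ and $\bv^T\Sigma_r\bv=\bt^TK_r\bt$. So for each $\epsilon>0$ there is $C$ such that, for all large $r$ and all such $\bv$,
$$
(1-\epsilon)|\bt_1|^2-C\le\bv^T\Sigma_r\bv\le(1+\epsilon)|\bt_1|^2+C.
$$
The quadratic form $\bv\mapsto|\bt_1|^2$ has eigenvalues $\sigma_1^2,\ldots,\sigma_q^2,0,\ldots,0$. The Courant--Fischer theorem gives (i).

The first $q$ standardized principal components equal $L_r$ times the conditionally centred vector $\bS(r)$. Here the $i$th row of $L_r$ is $\bt^T/\ell_i^{1/2}$, computed from the $i$th eigenvector of $\Sigma_r$. By the bounds above, $L_r$ is bounded and its last $p-q$ columns tend to zero. Since $L_rK_rL_r^T=I_q$, every limit point of $L_r$ has the form $(O,0)$ with $O$ orthogonal. The vector $O\G$ is standard Gaussian and independent of $E$, which proves (ii).

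By Lemma~\ref{lem:half}(i), $\gamma$ is $C^2$ near $\w$ and $H(\w,s)/s\to\nabla^2\gamma(\w)$. Hence $\sigma_i^2=O(s)$ for $s=s(r)$. In the basis $\e_i(r)$, the entries of $\Sigma_r$ are $\sigma_i\sigma_j(K_r)_{ij}$. In the same basis $\gamma(\w)H$ is diagonal, with entries $\sigma_i^2$ for $i\le q$ and bounded entries for $i>q$. Therefore $\Sigma_r=\gamma(\w)H(\w,s)+o(s)$. Since $r/s\to\gamma(\w)$, (iii) follows.
\end{proof}

\end{document}
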